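\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Pd}{\operatorname{Pdim}}
\newcommand{\cp}{\operatorname{cap}}

\title{The Capacity of a Network Quiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the VC dimension of ReLU networks over every network quiver with one output, up to logarithmic factors. The quiver may have any depth, any skip connections and any pattern of sparsity. If it has $n$ vertices, then both the VC dimension and the pseudo-dimension are within a factor $(\log n)^{O(1)}$ of
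\[
1+\sum_{v\text{ not an input}}\big(\operatorname{indeg}(v)-1\big)\big(1+\log\dim P(v)\big),
\]
where $P(v)$ is the indecomposable projective representation at $v$, whose dimension is the number of paths starting at $v$. The nearly tight bounds known so far concern the largest VC dimension among all architectures of a given size and depth. They can overestimate the VC dimension of a given architecture by a factor almost linear in its size.

The formula has a simple reading. The coordinates of the moduli space of the quiver count the real numbers that the network can store. The logarithm of the number of paths leaving a coordinate counts the binary digits of that number that the network can read. In particular, depth contributes to capacity only through the number of paths that it creates.
\end{abstract}

\section{Introduction}

The number of examples needed to learn with a neural network, when nothing is assumed about the data, is governed by its VC dimension \citep{AB99}. For ReLU networks with $E$ weights and depth $L$, the largest possible VC dimension is $EL$ up to a logarithm \citep{BHLM19}. This value is attained by architectures designed for the purpose. It does not give the capacity of an architecture that has already been chosen, be it residual, pruned or randomly wired.

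\citet{AJ20} describe an architecture by its \emph{network quiver} and a choice of weights by a thin representation of that quiver. They ask what the true capacity of a neural network is, and they suggest measuring it by the dimension of a moduli space of representations. This dimension is the number of edges minus the number of hidden vertices. It cannot equal the VC dimension in general, since the latter can be quadratic in the number of edges. The question remains of which invariant of the quiver gives the capacity.

In this work, we find that invariant. After a change of basis, one incoming weight of each hidden vertex $v$ equals $1$, and the other $\operatorname{indeg}(v)-1$ are coordinates on the moduli space. We prove that the VC dimension is, up to logarithms, the number of these coordinates, each counted with the logarithm of the number of paths leaving $v$. Two observations lead to this result:
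\begin{itemize}
\item[1.] A single path of ReLU neurons can only clip a signal. To fold it, two paths must separate and meet again.
\item[2.] A logarithmic number of folds brings polynomially many orders of magnitude to a common one. Numbers may therefore be stored at widely separated scales, and this can be done in any quiver.
\end{itemize}
Our contributions are the following.
\begin{enumerate}
\item We prove an upper bound in which depth is replaced by the number of folds available after each weight (Theorem~\ref{thm:upper}).
\item We prove that the VC dimension is at least a constant times the size of any directed cut (Theorem~\ref{thm:cut}).
\item We show that every quiver stores nearly as many readable real numbers as its moduli space has dimensions (Theorem~\ref{thm:memory}).
\item We obtain a lower bound that matches the upper bound, up to logarithmic factors, for every quiver (Theorem~\ref{thm:main}).
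\end{enumerate}
The lower bounds require that distinct edges carry independent weights. The upper bound also holds with shared weights.

\section{Previous work}

\citet{GJ95} proved an $O(E^2)$ bound for piecewise polynomial networks, and \citet{KS97} constructed networks of quadratic VC dimension. \citet{BMM98} obtained the lower bound $\Omega(EL)$ by extracting binary digits from the weights. The closest work to ours is that of \citet{BHLM19}. They prove the upper bound $O(EL\log E)$, with a refinement in which each weight is counted once for each layer that follows it, and they construct architectures of VC dimension $\Omega(EL\log(E/L))$. We take from these papers the successive partition of the parameter space and the idea of digit extraction. Their upper bounds, including the refined one, are quadratic for some quivers whose VC dimension is nearly linear (Appendix~\ref{app}). Their lower bounds choose the wiring, whereas ours must use the wiring that is given.

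Results for a given architecture exist for other notions of capacity. \citet{BV19} estimate the number of Boolean functions computed by a fully connected threshold network. \citet{GM26} prove that fully connected ReLU networks with all widths at least two attain the expected functional dimension, which is the number of parameters minus the number of hidden neurons. To our knowledge, no earlier result determines the VC dimension of an arbitrary ReLU architecture.

Several tools come from elsewhere. Folding by tent maps is the mechanism of \citet{MPCB14} and \citet{T16}. The evaluation of a deep formula in logarithmically many rounds goes back to \citet{B74}, and our grouping of vertices by subtree size is a form of the heavy path decomposition of \citet{ST83}. The count in Lemma~\ref{lem:sparse} is essentially the one used by \citet{DT09} to find directed trees with many leaves.

\section{Preliminaries of Network Quivers}

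We use the network quivers of \citet{AJ20}, without drawing their loops and bias vertices.

\begin{Definition}
A \textbf{network quiver} $Q$ is a finite oriented graph without oriented cycles or multiple edges, with $n\ge2$ vertices and a unique sink, the \textbf{output}. Its sources are the \textbf{inputs}, and its other vertices are \textbf{hidden}. A \textbf{ReLU network} over $Q$ has a real weight $W_{uv}$ on each edge and a real bias $b_v$ on each non-input vertex. Given values $a_u$ at the inputs, it computes
\[
z_v=b_v+\sum_{u\to v}W_{uv}a_u,\qquad a_v=\sigma(z_v),\qquad \sigma(y)=\max(y,0).
\]
Its \textbf{network function} $\Psi$ is the value of $z_v$ at the output.
\end{Definition}

We identify the vertices with $1,\dots,n$ in such a way that $u<v$ for every edge $u\to v$. The output is then $n$. We write $\log$ for the logarithm in base $2$ and put $K=1+\lfloor\log n\rfloor$. The letters $c$ and $C$ denote positive absolute constants.

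\begin{Definition}
Input vectors $X_1,\dots,X_m$ are \textbf{shattered} with thresholds $y_1,\dots,y_m$ if every subset of $\{1,\dots,m\}$ equals $\{i:\Psi(X_i)>y_i\}$ for some ReLU network over $Q$. The largest such $m$ is the \textbf{pseudo-dimension} $\Pd(Q)$. The largest $m$ with all thresholds zero is the \textbf{VC dimension} $\VC(Q)$.
\end{Definition}

\begin{Definition}
A \textbf{diamond} from $p$ to $q$ is a pair of distinct paths from $p$ to $q$ with no other common vertex. A \textbf{chain} of length $\ell$ from $v$ consists of a path from $v$ to $p_1$, a diamond from $p_1$ to $q_1$, a path from $q_1$ to $p_2$, and so on, ending with a diamond from $p_\ell$ to $q_\ell$. The connecting paths may be trivial. The \textbf{height} $h(v)$ is the largest length of a chain from $v$.
\end{Definition}

Height does not increase along edges. If two distinct paths join $u$ to $v$, then $h(u)>h(v)$, because they form a diamond between their first separation and their next common vertex. It follows that $h(q_i)=h(v)-i$ in a longest chain from $v$.

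\begin{Definition}
For a non-input vertex $v$, let $\mu(v)=\operatorname{indeg}(v)-1$. For an input, let $\mu(v)=0$. We put $\mu(Q)=\sum_v\mu(v)$. The \textbf{capacity} of $Q$ is
\[
\cp(Q)=1+\sum_v\mu(v)\big(1+h(v)\big).
\]
\end{Definition}

The number $1+\mu(Q)$ is the number of edges minus the number of hidden vertices. It is the dimension of the moduli space that \citet{AJ20} attach to $Q$ when there are no bias vertices. Height is also controlled by representation theory. Recall that the indecomposable projective representation $P(v)$ has as a basis the paths starting at $v$ \citep[chap.~3]{ASS06}.

\begin{Lemma}\label{lem:paths}
For every vertex, $2^{h(v)}\le\dim P(v)\le(n^2+1)^{1+h(v)}$.
\end{Lemma}
\begin{proof}
A chain of length $\ell$ contains $2^\ell$ paths. Between two vertices of equal height there is at most one path. So a path is determined by giving, for each height, its first and last vertex of that height, if there are any.
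\end{proof}

\begin{Definition}
Let $A(v)$ be the set of vertices of height $h(v)$ that have a path to $v$, including $v$ itself. A \textbf{stage} is the set of vertices with given values of $h(v)$ and $\lfloor\log\#A(v)\rfloor$. Stages are ordered by decreasing height, and then by increasing $\lfloor\log\#A(v)\rfloor$.
\end{Definition}

\begin{Lemma}\label{lem:stage}
There are at most $K$ stages of each height. No edge goes to an earlier stage, and each vertex receives at most one edge from its own stage.
\end{Lemma}
\begin{proof}
The first claim follows from $1\le\#A(v)\le n$. The sets $A(u)$, for $u\to v$ with $h(u)=h(v)$, are contained in $A(v)$. They are disjoint, since a common element would have two paths to $v$. So at most one of them has more than half the size of $A(v)$.
\end{proof}

\section{Sign Patterns}

We use the following consequence of Warren's theorem \citep[Corollary~2.1]{GJ95}. A list of $N\ge1$ real polynomials of degree at most $d\ge1$ in $p$ variables takes at most $(8edN)^p$ sign vectors in $\{-1,0,1\}^N$.

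\begin{Theorem}\label{thm:upper}
For every network quiver, $\Pd(Q)\le C\cp(Q)\log^2n$.
\end{Theorem}
\begin{proof}
Fix $m$ shattered samples. A \emph{clip} is a function $y\mapsto\min(\max(\alpha y+\beta,\gamma),\gamma')$ with $\gamma\le\gamma'$. The identity agrees with a clip on any bounded set. A clip followed by an affine map or by $\sigma$ is again a clip.

Call a vertex a \emph{junction} if it is the output or has at least two incoming edges. Given an edge $\epsilon$ ending at a junction, walk backwards from its source to the first input or junction $o(\epsilon)$, which may be the source itself. Put $z_u=a_u$ at the inputs. On the samples, every junction $v$ satisfies
\[
z_v=\sum_{\epsilon\text{ ending at }v}\operatorname{clip}_\epsilon\big(z_{o(\epsilon)}\big),
\]
where the bias has been absorbed in one of the clips. We regard the four numbers of each clip as free parameters, which can only enlarge the class. Let $p_j$ be the number of parameters on edges whose target has height at least $j$. Then
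\[
\sum_{j\ge0}p_j=4\sum_{v\text{ junction}}\big(\mu(v)+1\big)\big(1+h(v)\big)\le8\cp(Q).
\]

We go through the stages in order while refining a partition of the parameter space. We maintain that on each cell, for each sample and each junction $v$ already treated, $z_v$ is a fixed polynomial in the parameters of the edges ending at $v$ or at its ancestors. Each junction raises the degree by at most one, so all degrees are at most $n$. A stage of height $j$ is treated in two rounds.

In the first round, consider the edges $\epsilon$ ending at a junction of the stage for which $o(\epsilon)$ is an input or lies in an earlier stage. Split each cell by the signs of $\alpha z_{o(\epsilon)}+\beta-\gamma$ and $\alpha z_{o(\epsilon)}+\beta-\gamma'$ on all samples. The total contribution of these edges to $z_v$ is now a polynomial $g_v$.

By Lemma~\ref{lem:stage}, at most one edge $\epsilon$ remains for each junction $v$ of the stage. If none remains, the only \emph{candidate} for $z_v$ is $g_v$. Otherwise the candidates are $g_v+\gamma$, $g_v+\gamma'$, and $g_v+\alpha q+\beta$ for each candidate $q$ for $z_{o(\epsilon)}$. So each junction has at most $2n$ candidates. In the second round, split by the signs of all the polynomials $\alpha q+\beta-\gamma$ and $\alpha q+\beta-\gamma'$ at once. By induction along the stage, these signs determine a candidate equal to $z_v$ for every $v$.

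Each round uses at most $4n^2m$ polynomials in $p_j$ variables. It therefore multiplies the number of cells by at most $(100n^3m)^{p_j}$. One last round compares the output with the thresholds. Hence
\[
2^m\le(100n^3m)^{8(2K+1)\cp(Q)}.
\]
Since $\cp(Q)\le n^3$, this gives $m\le C\cp(Q)\log^2n$.
\end{proof}

\section{Directed Cuts}

In all our lower bounds, the input vectors lie on a curve with parameter $x\in\R$. Edges that are not mentioned have weight zero. We first describe a function that a neuron can form from the functions $\sigma(x-u)$. Put
\[
\rho_v=\frac{n+1-v}{4n(n+1)}\qquad(0\le v\le n+1).
\]
These numbers decrease from $1/(4n)$ to $0$.

\begin{Definition}
Let $v$ be a vertex and let $U$ be a set of $d\ge2$ vertices. Put $q=\lfloor d/2\rfloor-1$, and let $u_0<\dots<u_{2q+1}$ be the first $2q+2$ elements of $U$. The \textbf{tips} of $v$ are $u_2,u_4,\dots,u_{2q}$. The \textbf{zigzag} of $v$ on $U$ is the continuous function that
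\begin{itemize}
\item vanishes before $u_0$, is affine between consecutive $u_i$, and has slope $1$ after $u_{2q+1}$;
\item equals $1$ at $u_i$ for odd $i$, and vanishes at $u+\rho_v$ for each tip $u$.
\end{itemize}
\end{Definition}

The zigzag is a linear combination of the functions $\sigma(x-u)$ with $u\in U$, and it has at least $(d-3)/2$ tips. Its value at a tip lies in $[-1/(2n),0)$. So after $u_0$ its slopes have absolute value in $[1/n,2]$, and its zero just before a tip $u$ lies in $(u-\frac12,u)$. Therefore, for an integer $u$ and $x\in(u,u+\frac14)$,
\begin{equation}\label{eq:tip}
\text{the zigzag of $v$ is negative at $x$}\iff u\text{ is a tip of $v$ and }x<u+\rho_v.
\end{equation}

\begin{Theorem}\label{thm:cut}
Let $F$ be a set of vertices that contains the inputs, omits the output, and receives no edge from its complement $T$. If $N$ edges go from $F$ to $T$, then $\VC(Q)\ge N/14$.
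\end{Theorem}
\begin{proof}
Using one incoming edge at each vertex, we can make $a_u=\sigma(x-u)$ for all $u\in F$. We can also make $a_u=x$ for all $u\in F$ and $x>0$. Choose an outgoing edge at each hidden vertex of $T$. These edges form a tree directed towards the output.

Let $p$ be the number of vertices of $F$ with an edge to $T$. With large biases, all vertices of the tree act linearly on the samples. The output can then be any linear combination of $p$ of the functions $\sigma(x-u)$. These are linearly independent, so $\VC(Q)\ge p$.

For each of these $p$ vertices, \emph{reserve} the edge to its last out-neighbor in $T$. For each hidden $v\in T$, choose a sign $\varepsilon_v$ and an affine function $\varphi_v$ of the values $a_u$ on unreserved edges $u\to v$ with $u\in F$. Assume that $\varphi_v$ vanishes at no sample. We claim that some network has the following property:
\begin{equation}\label{eq:list}
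\text{if $v$ is the last vertex with $\varphi_v(x)<0$, then the output at the sample $x$ has sign $\varepsilon_v$.}
\end{equation}
Let $M$ be large. Cancel the coefficient of each $a_u$ in $\sum_w\varepsilon_wM^w\varphi_w$ by placing its opposite on the reserved edge of $u$. Let $\psi_v$ be the resulting contribution of the reserved edges ending at $v$. Only vertices $w<v$ contribute to it, so $\psi_v=O(M^{v-1})$. Put
\[
z_v=M^v\varphi_v+\varepsilon_v\Big(\psi_v+\sum_{w\to v}\varepsilon_wa_w\Big),\qquad
z_n=b_n+\psi_n+\sum_{w\to n}\varepsilon_wa_w,
\]
where the sums run over tree edges. By induction, $z_v=M^v(\varphi_v+O(1/M))$. Substitute $a_v=z_v+\sigma(-z_v)$ along the tree. The affine terms cancel for a suitable $b_n$, leaving $z_n=\sum_v\varepsilon_v\sigma(-z_v)$. This proves \eqref{eq:list}.

Let $v_1<\dots<v_k$ be the vertices of $T$ that receive an unreserved edge from $F$. They are all hidden. We take $\varphi_v=1$ at the other vertices. With $a_u=x$ on $F$, take the samples $x_i=k+1-i$ and the functions $\varphi_{v_i}=x-x_i-\frac12$. By \eqref{eq:list}, the sign at $x_i$ is $\varepsilon_{v_i}$, which is arbitrary. So $\VC(Q)\ge k$.

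Now take $a_u=\sigma(x-u)$ on $F$. If $v$ receives at least two unreserved edges from $F$, let $\varphi_v$ be its zigzag on their sources, with the value at and before $u_0$ changed to $1$. Otherwise let $\varphi_v=1$. We may \emph{switch off} any tip by changing its value to $1$. There are at least $(N-p-3k)/2$ tips in total.

For each $u$, list in order the vertices having the tip $u$. These lists contain at least $(N-3p-3k)/2$ consecutive pairs $v'<v$. By a random choice, we can fix the signs so that $\varepsilon_{v'}=-1$ and $\varepsilon_v=1$ for at least a quarter of the pairs. For each such pair, take the sample $u+(\rho_v+\rho_{v+1})/2$. Leave all tips of negative vertices switched on. By \eqref{eq:tip} and \eqref{eq:list}, the output at this sample is positive if the tip $u$ of $v$ is on, and negative if it is off. So $\VC(Q)\ge(N-3p-3k)/8$. Together, the three bounds give $N\le14\VC(Q)$.
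\end{proof}

\subsection{Consequences}

\begin{Corollary}\label{cor:stage}
The sum of $\mu(v)$ over any stage is at most $14\VC(Q)$.
\end{Corollary}
\begin{proof}
Let $F$ consist of the inputs and the earlier stages. By Lemma~\ref{lem:stage}, each vertex $v$ of the stage receives at least $\mu(v)$ edges from $F$.
\end{proof}

\section{Storing Real Numbers}

In a deep and narrow quiver, every directed cut is small. We must then use the weights of many stages together.

\begin{Definition}
A \textbf{front} is a sub-quiver $S$ of $Q$ whose sources are inputs and whose sinks are not inputs. Its sinks are called \textbf{ports}. All its non-input vertices, including the ports, apply $\sigma$. The number $\mu(S)$ is computed with the in-degrees in $S$.
\end{Definition}

\begin{Definition}
A \textbf{memory} of size $D$ on a front consists of a continuous curve of input vectors, a continuous family of weights and biases indexed by $\theta$ near $0\in\R^D$, compact intervals $I_1,\dots,I_D$, and ports $r_1,\dots,r_D$, not necessarily distinct. The port values $a_r(x,\theta)$ must satisfy:
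\begin{itemize}
\item[(M1)] $a_{r_i}$ is smooth near $I_i\times\{0\}$, and $a_{r_i}(\cdot,0)$ is affine on $I_i$.
\item[(M2)] The matrix $\big(\partial a_{r_i}(x_i,0)/\partial\theta_j\big)_{i,j}$ is invertible for every choice of $x_i\in I_i$.
\item[(M3)] $a_{r_i}(I_i,0)=[y_i,y_i']\subset[2^{-n^A},2^{n^A}]$ and $\ln(y_i'/y_i)\ge n^{-A}$.
\end{itemize}
Here $A$ is an absolute constant, large enough for the two constructions below.
\end{Definition}

The first construction suits fronts with small in-degrees.

\begin{Lemma}\label{lem:sparse}
A front with $m$ vertices of in-degree at least two has a memory of size at least $m/3$.
\end{Lemma}
\begin{proof}
Let $U$ be the set of non-input vertices that are not the only in-neighbor of any vertex. Each vertex of in-degree one excludes at most one vertex from $U$, so $\#U\ge m$. For each vertex of in-degree at least two, choose two of its in-neighbors, and join them if both lie in $U$. The resulting graph on $U$ has at most $\#U$ edges. By Tur\'an's theorem, it has an independent set $F$ with $\#F\ge m/3$. Every non-input vertex $v$ then has an in-neighbor $\pi(v)\notin F$.

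Set all inputs equal to $x$. Give the edges $\pi(v)\to v$ weight $1$, and all other edges of the front a small weight $\varepsilon>0$. Give $v\in F$ the bias $\theta_v-t_v$, where $t_v=n+1-v$, and set the other biases to zero. As $\varepsilon$ and $\theta$ tend to $0$ with $x>0$, the value $z_v$ tends to $x-t_v$ for $v\in F$, and to $x$ otherwise.

For $v\in F$, take $I_v=[t_v+\frac14,t_v+\frac34]$ and any port $r_v$ reachable from $v$. For small $\varepsilon$ and $x\in I_v$, the vertices of $F$ before $v$ have negative pre-activation, and all other non-input vertices have positive pre-activation. This gives (M1). The derivative of $a_{r_v}$ in $\theta_u$ is zero for $u<v$ and positive for $u=v$, which gives (M2). Finally, $a_{r_v}(I_v,0)$ is an interval of length at least $\frac14$ in $[\frac18,n+2]$, which gives (M3).
\end{proof}

The second construction suits large in-degrees. Call a set $T$ of non-input vertices of a front \textbf{connected} if each of its vertices has a path inside $T$ to a port. For $v\in T$, let $d_T(v)$ be the number of its in-neighbors in the front that lie outside $T$. Edges may both enter and leave $T$.

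\begin{Lemma}\label{lem:dense}
If $T$ is connected, the front has a memory of size $\sum_{v\in T}\max\big(0,\lfloor d_T(v)/2\rfloor-1\big)$.
\end{Lemma}
\begin{proof}
Let $F$ be the complement of $T$ in the front. For $v\in T$ with $d_T(v)\ge2$, let $\varphi_v$ be its zigzag on its in-neighbors in $F$. If $u$ is the only such in-neighbor, let $\varphi_v=\sigma(x-u)$. If there is none, let $\varphi_v=0$. We use one parameter $\theta_{v,u}$ for each tip $u$ of each $v$, and we want
\begin{equation}\label{eq:dense}
a_u=\sigma(x-u)\ \ (u\in F),\qquad
z_v=M^v\varphi_v^\theta+\sum_{w\in T,\ w\to v}a_w\ \ (v\in T),
\end{equation}
where
\[
\varphi_v^\theta=\varphi_v+\sum_{u\text{ tip of }v}\theta_{v,u}\,\sigma(x-u),\qquad
\eta=\frac1{12n(n+1)},\qquad M=\frac{2^{n+1}n(n+1)}\eta .
\]

\emph{Realization.} The second equation in \eqref{eq:dense} is realized by the incoming edges of $v$. The first defines the input curve, and we must realize it at the other vertices of $F$. At $\theta=0$, induction on $v$ shows that every $a_v$ defined by \eqref{eq:dense} is affine and increasing on $[v,\infty)$, and that $a_v(x)\le a_v(v)$ for $x\le v$. For small $\theta$, it is still affine and increasing on $[v,\infty)$. It vanishes for $x\le1$, so by continuity $a_v(x)<a_v(v+1)$ for $x\le v$. Hence a non-input vertex $u\in F$ with an in-neighbor $v$ can compute
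\[
\sigma(x-u)=\sigma\left(\frac{a_v(x)-a_v(u)}{a_v(u+1)-a_v(u)}\right),
\]
with a weight and a bias that depend continuously on $\theta$.

\emph{Activations.} For a tip $u$ of $v$, let $I$ be the closed middle third of $[u+\rho_v,u+\rho_{v-1}]$. Its length is $\eta$. Let $r$ be a port reachable from $v$ inside $T$, and let $B$ be the set of vertices $w<v$ that have the tip $u$. By \eqref{eq:tip}, $\varphi_w$ is negative on $I$ exactly when $w\in B$. Each $w\in T$ is of one of two kinds.
\begin{itemize}
\item The function $\varphi_w^\theta$ vanishes near $I$ for all $\theta$. Then $z_w\ge0$, so $a_w=z_w$.
\item The function $\varphi_w$ is affine near $I$, with slope of absolute value in $[1/n,2]$, and the zero of this affine function is at distance at least $\eta$ from $I$. Then $\eta/n\le|\varphi_w|\le n+1$ on $I$.
\end{itemize}
At most $2^n$ paths end at $w$. So at $\theta=0$, the sum in the formula for $z_w$ is at most $2^n(n+1)M^{w-1}=M^w\eta/(2n)$. Thus $z_w$ has the sign of $\varphi_w$ when $w$ is of the second kind. Near $I\times\{0\}$ we obtain
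\begin{equation}\label{eq:port}
a_r=\sum_{w\in T\setminus B}N_w\,M^w\varphi_w^\theta,
\end{equation}
where $N_w$ is the number of paths from $w$ to $r$ inside $T\setminus B$. All vertices of $B$ come before $v$, so $N_v\ge1$.

\emph{The three conditions.} Formula \eqref{eq:port} gives (M1). Its derivative in $\theta_{w,u'}$ vanishes if $u'>u$, and also if $u'=u$ and $w<v$. Its derivative in $\theta_{v,u}$ is positive. So the matrix in (M2) is triangular, with positive diagonal, when the pairs are ordered by increasing $u$ and then by decreasing $v$.

At $\theta=0$, all terms of \eqref{eq:port} are non-negative, and $1\le a_r\le2^n(n+1)M^n=2^{O(n^2)}$. Let $w$ index the last non-zero term. By the choice of $M$, we have $|\partial_xa_r|\ge N_wM^w/(2n)$ and $a_r\le2(n+1)N_wM^w$ on $I$. So $\ln a_r$ varies on $I$ by at least $\eta/(4n(n+1))$. This gives (M3).
\end{proof}

One of the two constructions is always large.

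\begin{Theorem}\label{thm:memory}
Every front $S$ has a memory of size at least $\mu(S)/(56K)$.
\end{Theorem}
\begin{proof}
Let $J$ be the set of vertices of in-degree at least two in $S$, and let $m=\#J$. By Lemma~\ref{lem:sparse}, we may assume that $m\le3\mu(S)/(56K)$.

At each vertex other than a port, choose the edge to its \emph{last} out-neighbor in $S$. These edges form a forest directed towards the ports. Let $s(u)$ be the size of the subtree of vertices whose forest path contains $u$. If $u<u'$ are in-neighbors of $v$, the forest edge from $u$ ends at $v$ or later, so it skips $u'$. Hence the in-neighbors of $v$ have disjoint subtrees.

Choose $j\in\{0,\dots,K-1\}$ uniformly at random, and call $u$ \emph{light} if $s(u)<2^{j+1}$. The forest restricted to the light vertices has components of size less than $2^{j+1}$. Select each component independently with probability $\frac12$. Let $T$ consist of the non-input vertices that are not light or lie in a selected component. This set is closed under forest edges, so it is connected.

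Fix $v\in J$ and $j$, and consider the in-neighbors $u$ of $v$ with $2^j\le s(u)<2^{j+1}$. Their subtrees are disjoint, so they lie in different components. At most one of them shares a component with $v$. For each of the others, the event that $u\notin T$ and $v\in T$ has probability at least $\frac14$. Averaging over $j$, we find a choice of $T$ with
\[
\sum_{v\in J\cap T}d_T(v)\ge\frac1{4K}\sum_{v\in J}\big(\operatorname{indeg}(v)-K\big)\ge\frac{\mu(S)}{4K}-\frac m4 .
\]
Since $\lfloor d/2\rfloor-1\ge(d-3)/2$, Lemma~\ref{lem:dense} gives a memory of size at least $\mu(S)/(8K)-2m\ge\mu(S)/(56K)$.
\end{proof}

\section{Reading Binary Digits}

\begin{Definition}
A \textbf{hinge} is a function $y\mapsto\alpha y+\beta+\gamma\,\sigma(y-y_0)$. Examples are the affine maps and the \textbf{tent map} $\Lambda(y)=\min(2y,2-2y)$.
\end{Definition}

On a bounded set of values, a diamond of hidden vertices can compute any hinge plus a large constant. Indeed, one of its two paths has an interior vertex, which computes $\sigma(y-y_0)$. The other path carries $y$ plus a constant, and the last vertex combines the two. The constant is removed by the next bias. So a chain of length $\ell$ can compute $\sigma\circ H$, for any composition $H$ of at most $\ell$ hinges.

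The next lemma removes the differences of scale in a memory.

\begin{Lemma}\label{lem:normal}
There is a composition $G$ of at most $C\log n$ hinges such that every interval $[y,y']$ as in (M3) has a subinterval that $G$ maps affinely onto $[0,1]$.
\end{Lemma}
\begin{proof}
Call $\ln(y'/y)$ the \emph{width} of $[y,y']$. Suppose that the intervals lie in $[1,R^2]$, with $R>1$, and have width at least $\omega$. Put $R'=Re^{\omega/3}$. Apply the hinge that is the identity up to $R$ and takes the value $1$ at $R'$. Then apply a hinge that is the identity on $[1,\infty)$, with its other slope chosen so that the composite equals $y/R'$ for $y\ge R'$.

The composite is the identity on $[1,R]$. Each interval has a subinterval of width $\omega/3$ in $[1,R]$ or in $[R',R^2]$. The composite maps this subinterval into $[1,R]$ by a dilation, which preserves its width.

After an initial dilation, the intervals lie in $[1,2^{2^k}]$ with $k=O(\log n)$. After $k$ repetitions of this step, we have subintervals of $[1,2]$ of length at least $3^{-k}n^{-A}$. Subtract $1$. Each of them now contains a dyadic interval of length $2^{-k'}$, with $k'=O(\log n)$. The iterate $\Lambda^{k'}$ maps such an interval affinely onto $[0,1]$.
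\end{proof}

\begin{Lemma}\label{lem:bits}
For each $b\ge1$, there are numbers $s_1,\dots,s_b$ and a composition $\Phi$ of $2b$ hinges with the following properties. First, $\Phi(y)<0$ for all large $|y|$. Second, every vector in $\{-1,1\}^b$ is the sign vector of $\big(\Phi(s_j-y)\big)_j$ for some $y$.
\end{Lemma}
\begin{proof}
Put $s_j=2^{b+j+1}$ and $g_j(y)=\min\big(y,2^j(s_j-y)\big)$. The hinge $g_j$ is the identity for $y\le s_j/2$. So $g=g_1\circ\dots\circ g_b$ satisfies $g(s_j-y)=2^jy$ for $y\in[0,1]$. Let $\Phi=\Lambda^b(2^{-b}g)-\frac12$. Then $\Phi(s_j-y)=\Lambda^j(y)-\frac12$ for $y\in[0,1]$. All sign vectors occur, because $\Lambda$ maps both $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Finally, $g_b$ tends to $-\infty$ at both ends of the line, and each later map tends to $-\infty$ at $-\infty$.
\end{proof}

\begin{Definition}
A front $S$ has \textbf{readers} of length $\ell$ if each port starts a chain of length $\ell$ made of hidden vertices, such that:
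\begin{itemize}
\item the chains are pairwise disjoint and meet $S$ only at their ports;
\item the end of each chain has a path to the output that otherwise avoids $S$ and all the chains.
\end{itemize}
\end{Definition}

\begin{Lemma}\label{lem:read}
If a front has a memory of size $D$ and readers of length $\ell$, then $\VC(Q)\ge D\lfloor(\ell-C\log n)/2\rfloor$.
\end{Lemma}
\begin{proof}
Let $b=\lfloor(\ell-C\log n)/2\rfloor$, which we may assume is positive. Take $G$, $\Phi$ and $s_j$ from the last two lemmas. The chain of the port $r$ computes
\begin{equation}\label{eq:reader}
\sigma\circ\Phi\left(\frac{G(a_r)-\kappa_r}{\delta}\right),
\end{equation}
where $\kappa_r\in(0,1)$ and $\delta>0$ are chosen below. Give the paths to the output weights $1$ and biases $0$. The output is then a combination of the numbers \eqref{eq:reader} with positive coefficients.

Put $Z_i=G\circ a_{r_i}$. By Lemma~\ref{lem:normal}, $Z_i(\cdot,0)$ maps a subinterval of $I_i$ affinely onto $[0,1]$. Let $x_i$ be the point of this subinterval where $Z_i(x_i,0)=\kappa_{r_i}$. It depends only on $\kappa_{r_i}$. So for almost every choice of the levels $\kappa_r$, we have $G(a_r(x_i,0))\ne\kappa_r$ for all $i$ and all $r\ne r_i$. Fix such a choice. The function $Z_i$ is smooth near $(x_i,0)$, its derivative $\lambda_i$ in $x$ is non-zero, and the gradients $\nabla_\theta Z_i(x_i,0)$ form a basis by (M2).

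Take the $Db$ samples $x_{ij}=x_i+\delta s_j/\lambda_i$. Given signs for them, use Lemma~\ref{lem:bits} to choose $y_i$ such that $\Phi(s_j-y_i)$ has the sign prescribed for $x_{ij}$. Solve $\nabla_\theta Z_i(x_i,0)\cdot\xi=-y_i$ for all $i$, and set $\theta=\delta\xi$. As $\delta\to0$, the argument of $\Phi$ in \eqref{eq:reader} at the sample $x_{ij}$ tends to $s_j-y_i$ if $r=r_i$, and to $\pm\infty$ otherwise. For small $\delta$, the other chains therefore contribute zero, and the output is positive exactly when prescribed. There are finitely many choices of signs, so one $\delta$ serves for all of them.
\end{proof}

It remains to find readers. Every vertex of large height starts a long chain, but these chains may overlap. Put $\mu_t=\sum_{h(v)\ge t}\mu(v)$.

\begin{Lemma}\label{lem:route}
Suppose that $\mu_t>0$ and $\ell=\lfloor t/(4K)\rfloor\ge3$. Then there is a front $S$ with $\mu(S)\ge\mu_t/2$ that has readers of length $\ell-2$.
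\end{Lemma}
\begin{proof}
Consider the vertices with $h(v)\ge t$ and $\mu(v)\ge1$. We partition them into groups, initially singletons. The \emph{mass} of a group is its sum of $\mu(v)$. We perform rounds $i=0,\dots,4K-1$. At the start of round $i$, each group has a \emph{base}, which is a vertex of height $t-i\ell$ reachable from all its members. In round $0$, a base can be found on a longest chain from the single member.

In a round, each group takes the first $\ell$ diamonds of a longest chain from its base. Scan the groups by decreasing mass, and \emph{accept} a group if its chain is disjoint from those already accepted. After the scan, merge each rejected group into a group accepted before it whose chain it meets. The new base is the end of the accepted chain. It is reachable from all members, since two chains that meet give a path from the start of one to the end of the other.

Each rejection at least doubles the mass of the group containing a given vertex. Masses are less than $n^2$, so each vertex is rejected in fewer than $2K$ rounds. Therefore, in some round, the accepted groups have total mass at least $\mu_t/2$ before merging.

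Fix that round, and let $j\ge\ell$ be the height of its bases. In each accepted chain, follow a path from the base to $q_1$, and let $u\to r$ be the edge where the height drops from $j$ to $j-1$. Let $S$ consist of these edges, together with the full sub-quiver on the vertices $u$ and their ancestors. Its ports are the vertices $r$, and its other vertices have height at least $j$. It contains the members of the accepted groups with all their incoming edges, so $\mu(S)\ge\mu_t/2$.

The reader of $r$ continues to $q_1$ and then follows the chain up to $q_{\ell-1}$. The readers are disjoint, and their heights lie between $j-\ell+1\ge1$ and $j-1$. From $q_{\ell-1}$, follow the same chain to $q_\ell$, and then take any path to the output. From $q_\ell$ on, the height is at most $j-\ell$. So after its first vertex this path avoids $S$ and all the readers.
\end{proof}

\section{The Capacity of a Neural Network}

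\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ such that every network quiver $Q$ with $n$ vertices satisfies
\[
\frac{\cp(Q)}{C\log^5n}\le\VC(Q)\le\Pd(Q)\le C\cp(Q)\log^2n .
\]
Moreover, $\Pd(Q)\ge\cp(Q)/(C\log^3n)$.
\end{Theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The output bias shows that $\VC(Q)\ge1$. Let $t_0=\lceil C\log^2n\rceil$ with $C$ large. For $t\ge t_0$, Lemma~\ref{lem:route}, Theorem~\ref{thm:memory} and Lemma~\ref{lem:read} give
\[
\VC(Q)\ge c\,\frac{\mu_t}{\log n}\cdot\frac t{\log n}.
\]
Now write
\[
\cp(Q)=1+\sum_{h(v)<t_0}\mu(v)\big(1+h(v)\big)+t_0\,\mu_{t_0}+\sum_{t_0\le t<n}\mu_t .
\]
Since $\sum_{t<n}1/t\le C\log n$, the last two terms add up to at most $C\VC(Q)\log^3n$. The vertices of height less than $t_0$ lie in at most $t_0K$ stages. By Corollary~\ref{cor:stage}, their contribution is at most $14t_0^2K\VC(Q)\le C\VC(Q)\log^5n$. This proves the lower bound on $\VC(Q)$.

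For the last claim, apply Theorem~\ref{thm:memory} to the front $Q$ itself. By (M3), the port value is positive on the intervals $I_i$, so it equals $\Psi$ there. Choose $x_i\in I_i$. By (M2) and the inverse function theorem, the vectors of outputs at these points fill an open set as $\theta$ varies. Hence $\Pd(Q)\ge\mu(Q)/(56K)$. The vertices of height less than $t_0$ therefore contribute at most $t_0\mu(Q)\le C\Pd(Q)\log^3n$.
\end{proof}

\subsection{Consequences}

\paragraph{Consequence 1}
Lemma~\ref{lem:paths} turns Theorem~\ref{thm:main} into the formula of the abstract.

\begin{Corollary}
For every network quiver, both $\VC(Q)$ and $\Pd(Q)$ are within a factor $O(\log^6n)$ of $1+\sum_v\mu(v)\big(1+\log\dim P(v)\big)$.
\end{Corollary}

This expression is computed in one backward pass, because $\dim P(v)=1+\sum_{v\to w}\dim P(w)$. It also settles when the measure suggested by \citet{AJ20} gives the VC dimension. In a family of quivers, the VC dimension equals the moduli dimension $1+\mu(Q)$ up to polylogarithmic factors if and only if the average of $\log\dim P(v)$, weighted by $\mu(v)$, is polylogarithmic. This includes all quivers with polynomially many paths, whatever their depth.

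\paragraph{Consequence 2}
Consider a fully connected network with $d_0$ inputs, hidden widths $d_1,\dots,d_L\ge2$, and $d_{L+1}=1$. A vertex of layer $l$ has height $\lfloor(L+1-l)/2\rfloor$. So for every such list of widths, the VC dimension is
\[
\sum_{l=1}^{L+1}(d_{l-1}-1)\,d_l\,(L+2-l)
\]
up to logarithmic factors.

When all hidden widths equal two and $d_0$ is fixed, no logarithm is lost. Take as a front the first half of the layers and one port. Lemmas~\ref{lem:sparse} and~\ref{lem:read} then give $\VC(Q)\ge cL^2$ for large $L$, which matches the bound of \citet{GJ95}.

\paragraph{Consequence 3}
Both lower bounds of Theorem~\ref{thm:main} hold for softplus, ELU, GELU and SiLU. Indeed, a change of basis replaces an activation $f$ by $y\mapsto\tau f(y/\tau)$ without changing the set of network functions \citep{AJ20}. For these activations, $\tau f(y/\tau)$ converges locally uniformly to $\sigma(y)$ as $\tau\to0^+$. A small decrease of the output bias makes all inequalities in a shattering strict, and they then persist for small $\tau$.

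\subsection{Induced inquiries for future research}

\paragraph{Inquiry 1}
The powers of $\log n$ in Theorem~\ref{thm:main} are unlikely to be optimal. For fully connected networks, the upper bound of \citet{BHLM19} is better than ours by one logarithm. Is there a formula that gives the VC dimension of every quiver within a constant factor?

\paragraph{Inquiry 2}
Convolutions impose equalities between weights, and our memories do not respect them. What replaces $\mu(v)$ when the weight architecture is prescribed as well as the quiver?

\section{Conclusion and future works}

We determined the capacity of ReLU networks from their quiver, up to logarithmic factors. The answer has three parts.
\begin{itemize}
\item[1.] The dimension of the moduli space counts the real numbers that a network can store.
\item[2.] The dimensions of the projective representations count, on a logarithmic scale, the digits that it can read from each of them.
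\item[3.] The VC dimension and the pseudo-dimension both equal the total number of readable digits.
\end{itemize}
The upper bound relies on the fact that compositions of clips are clips. A natural next step is to find the corresponding invariant for activations without this property, starting with the leaky ReLU.

\appendix

\section{Example of Theorem~\ref{thm:main}}\label{app}

Start from the path $1\to2\to\dots\to n$. Form $Q_1$ by adding the edges $1\to v$ for $v\ge3$. Form $Q_2$ by adding instead the edges $v-2\to v$ for $v\ge3$. The two quivers have the same depth, the same number of weights in each layer, and moduli spaces of the same dimension $n-1$. The bounds of \citet{BHLM19} give $O(n^2)$ for both.

In $Q_1$, every diamond starts at the input. So $h(v)=0$ for $v\ge2$, and $\cp(Q_1)=n-1$. In $Q_2$, each triple $v,v+1,v+2$ carries a diamond. So $h(v)=\lfloor(n-v)/2\rfloor$, and $\cp(Q_2)\sim n^2/4$. Up to logarithmic factors, the VC dimension is therefore linear for $Q_1$ and quadratic for $Q_2$.

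\end{document}
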